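# Any equation will do: causal discovery from the score with unknown mechanisms and latent variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability in causal discovery is usually proved for one model class at a time, and the user must say which class holds. We give a theory that needs no class. We consider structural causal models with arbitrary hidden variables and generic noise densities, and ask what follows when the observed log-density obeys *some* polynomial differential equation.

First, for analytic mechanisms, if two dependent variables obey any such equation, then one causes the other, they are not confounded, and the counterfactuals of the effect are identified. The equations reveal the direction. We characterize exactly when this happens, also given covariates that do not descend from the effect.

Second, we give each mechanism a degree, which counts its free functions of one variable, and prove that reversing an edge raises the degree by exactly four. Hence every class defined by a nontrivial equation is identifiable at all members whose degree is within three of the largest.

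Finally, a single estimator consistently recovers the graph of a fully observed model across all these classes.

## 1. Introduction

Conditional independences determine a causal graph only up to Markov equivalence. To go further one restricts the mechanisms, for example to be linear (Shimizu et al., 2006), additive in the noise (Hoyer et al., 2008), post-nonlinear (Zhang and Hyvärinen, 2009) or location-scale (Immer et al., 2023). Each restriction has its own proof. Xi et al. (2025) put these models in a common language and left open whether a general analysis is possible.

Hidden variables make the choice of class harder. Marginalization can destroy the assumed form, and one must also exclude that it creates this form where no causal relation exists.

Montagna et al. (2025) approach both difficulties through the score $\nabla\log p$. They use two properties of it. A vanishing cross-derivative signals conditional independence, and a score component that is a function of a regression residual signals an unconfounded additive noise mechanism. Their algorithm, AdaScore, adapts its output to the assumptions that the user declares.

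Both properties give polynomial differential equations for $\log p$. We determine the causal content of all such equations in a pair of variables, so that no class has to be declared.

**Contributions.** *(i)* With arbitrary hidden variables, any equation forces the direct effect to be unconfounded and the same for all units with the same observed values. Equations of a recognizable form prove that the effect is nonzero, and we characterize when they exist (Theorem 3, Corollary 4). *(ii)* Reversing an edge adds exactly four free functions, which yields identifiability for every class defined by an equation (Theorem 1, Corollary 2). *(iii)* One estimator is consistent for all these classes (Proposition 5). Related work is in Appendix A, and proofs are in Appendices B and C.

## 2. Model definition

### 2.1 Fully observed models

Let $\mathcal G$ be a DAG on $\{1,\dots,D\}$ and
$$X_l:=F_l(X_{\mathrm{PA}_l},N_l),\qquad l=1,\dots,D, \tag{1}$$
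with independent real noise terms. Each $F_l$ is smooth, depends on each parent, and is an increasing diffeomorphism of $\mathbb R$ in its last argument. Its inverse in that argument is $G_l$. The *velocity* of an edge $i\to j$ is $-\partial_iG_j/\partial_jG_j$, the derivative of the effect in the cause at fixed noise (Xi et al., 2025).

**Assumption 1.** The functions $F_l,G_l$ and all their derivatives grow at most polynomially. The density of $N_l$ is proportional to a positive function $\nu_l$ in the Schwartz space $\mathcal S$.

We assume this throughout for the model that generates the data. All marginal densities are then positive Schwartz functions.

**Definition 1 (generic noise).** A *polynomial functional* of $\nu\in\mathcal S^D$ is a finite sum of continuous multilinear forms evaluated at $(\nu,\dots,\nu)$. A statement holds *for generic noise* if, for every fixed graph and fixed mechanisms, it fails only inside a countable union of zero sets of nonzero polynomial functionals.

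Such an exceptional set is meagre, and it has probability zero for random infinite Gaussian mixtures (Lemma B.1). The mechanisms need not be generic, and faithfulness is not assumed.

### 2.2 Models with hidden variables

Only a set $V$ of nodes is observed. Fix $Z\subseteq V$ and let $H$ consist of all other nodes. Hold $X_Z=v$ fixed, set $N_H=n$, and solve (1) for $X_H$. For $l\in Z$, let $\gamma_l(v,n)$ be the resulting value of $G_l$. The triangular change of variables from $x_H$ to $n$ gives the density of $X_Z$, up to a constant factor:
$$p_Z(v)=\int\prod_{l\in Z}\nu_l(\gamma_l(v,n))\,\partial_l\gamma_l(v,n)\prod_{a\in H}\nu_a(n_a)\,dn. \tag{2}$$

For distinct $i,j\in Z$, write $x=v_i$, $y=v_j$ and
$$u(v,n)=-\partial_x\gamma_j/\partial_y\gamma_j .$$
This is the response of one unit's $X_j$ to an infinitesimal intervention on $X_i$, with the rest of $Z$ held fixed. If $u\not\equiv0$, there is a directed path from $i$ to $j$ whose interior nodes lie in $H$.

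Say that $l\in Z$ and $a\in H$ are *linked* if $\gamma_l$ depends on $n_a$. The *block* of $j$ consists of the nodes of $Z$ joined to $j$ by chains of links, including $j$. The node $j$ is *last* in $Z$ if it has no descendant in $Z$.

**Definition 2 (clean pair).** The pair $(i,j)$ is *clean* in $Z$ if $u$ does not depend on $n$ and $(\partial_x+u\,\partial_y)\gamma_l\equiv0$ for every $l$ in the block of $j$.

The first condition excludes hidden effect modification. The second excludes confounding. Indeed, the Jacobian of $(\gamma_i,\gamma_j)$ in $(x,y)$ is triangular and invertible, so $i$ cannot lie in the block. If $j$ is last, the second condition says that $\gamma_l$ is free of $x$ for all other members $l$ of the block.

> **Problem definition.** Without knowing the mechanisms or the hidden variables, determine what the differential equations of $\log p_Z$ say about the effect of $X_i$ on $X_j$.

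## 3. A score-based criterion without a model class

For a smooth function $w$ of $v$, write $w_{ab}=\partial_x^a\partial_y^bw$. We say that $w$ *obeys an equation* on a nonempty open set if some nonzero real polynomial in finitely many $w_{ab}$ vanishes there.

**Definition 3 (degree).** At a point $v$, let $\omega_k(w)$ be the transcendence degree over $\mathbb Q$ of the numbers $w_{ab}(v)$ with $a+b\le k$. Put $\deg_vw=\lim_k\omega_k(w)/k$. The *degree* $\deg w$ is the least $r\in\{0,1,\dots,\infty\}$ such that $\deg_v w\le r$ outside a meagre set. The degree of an edge is that of its velocity.

Outside a meagre set the limit exists, is an integer or infinite, and is finite exactly where $w$ locally obeys an equation. An equation of order $k$ bounds it by $k$ (Lemma B.2).

The degree counts free functions of one variable. Suppose that $F_j$ is built from $x$ and the noise by arithmetic operations and $r$ applications of smooth univariate functions, which may depend freely on the other parents. The chain rule gives $\omega_k(u)\le rk+O(1)$, and hence the following bounds.

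| Mechanism | Form | Degree at most |
|---|---|---|
| Linear | $cx+N$ | 0 |
| Additive noise | $f(x)+N$ | 1 |
| Location-scale | $f(x)+b(x)N$ | 2 |
| Post-nonlinear | $g(f(x)+N)$ | 2 |
| Post-nonlinear location-scale | $g(f(x)+b(x)N)$ | 3 |
| Velocity solving any equation of order $k$ | no formula needed | $k$ |

We now turn to the score. Put
$$s=\partial_y\log p_Z,\qquad \sigma_m=\partial_y^m s,\qquad h=\partial_x\partial_y\log p_Z .$$
The derivatives of $s$ split into the pure derivatives $\sigma_m$ and the mixed derivatives $h_{ab}$.

**Definition 4 (certificate).** A *certificate for $i\to j$ in $Z$* is a real polynomial $P(\sigma_0,\sigma_1,\dots;h_{ab})$ together with a nonempty open set $O$, such that $P$ vanishes on $O$ and, viewed as a polynomial in the $\sigma_m$, has a coefficient that is nowhere zero on $O$.

A certificate is thus an equation that ties the pure derivatives to the mixed ones. Its existence depends only on the distribution of $X_Z$. For example, the residual criterion of Montagna et al. (2025) says that $s$ is a function of $y-\mathbb E[X_j\mid v_{Z\setminus j}]$. This implies $h\sigma_2-h_{01}\sigma_1=0$, which is a certificate wherever $h\ne0$.

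We also need the *quantile velocities*. Let $C$ be the conditional distribution function of $X_j$ given the rest of $Z$, and $\tilde C$ that of $X_i$. Put
$$\bar u=-C_x/C_y,\qquad \tilde u=-\tilde C_y/\tilde C_x,\qquad \tilde s=\partial_x\log p_Z .$$
Differentiate $C_x+\bar uC_y=0$ in $y$, divide by $C_y$, and differentiate again. This and the mirror computation give a form of the continuity equation of Xi et al. (2025):
$$h+(\bar us)_y+\bar u_{yy}=0,\qquad h+(\tilde u\tilde s)_x+\tilde u_{xx}=0. \tag{3}$$

## 4. A theory of identifiability from arbitrary equations

### 4.1 Warm up: no latent variables

Every distribution admits a model in the wrong direction, whose velocity is $\tilde u$. We first measure how much more complicated this model is.

**Theorem 1 (reversal adds four functions).** *Let $Z$ contain the parents of all its members, let $j$ be last in $Z$, and let $i\in\mathrm{PA}_j$. For generic noise,*
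$$\deg\tilde u=\deg u+4 .$$

Near a point $(x_0,y_0)$, the four functions are the density of the cause, the density of the noise, and the two integrals $\int_{x<x_0}p_Z\,dx$ and $\int_{x>x_0}p_Z\,dx$. The work lies in proving that none of them cancels, whatever the mechanism.

**Corollary 2.** *Suppose that all variables are observed and every edge has degree at least $r-3$, where $r<\infty$. For generic noise, every model (1) that has the same distribution, and whose edges have degree at most $r$, has the graph $\mathcal G$.*

The competing model may have any noise and need not satisfy Assumption 1. A class defined by a nontrivial equation has a largest degree $r$, so Corollary 2 applies to all its members of degree at least $r-3$.

For $r\le3$ there are no exceptional mechanisms. This covers the first five rows of the table at once, even when they are mixed in one graph. The threshold is sharp, because the reversal of a linear model with generic noise has degree four.

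### 4.2 Identifiability with latent variables

This is our main result. The hidden part of the graph is unrestricted.

**Theorem 3.** *For generic noise, the following hold for every $Z\subseteq V$ and all distinct $i,j\in Z$.*

*(a) If $i\to j$ has a certificate in $Z$, then $u\not\equiv0$. In particular, there is a directed path from $i$ to $j$ with interior outside $Z$.*

*(b) Suppose that the mechanisms are real analytic and that $\log p_Z$ obeys an equation on some open set. Then $(i,j)$ is clean and $u$ obeys an equation. Moreover, near some point $u$ is an algebraic function of finitely many $h_{ab}$.*

*(c) Suppose that $j$ is last and $(i,j)$ is clean. Then $u=\bar u$. If, in addition, $u$ obeys an equation on an open set where $u\neq0$, then $i\to j$ has a certificate in $Z$.*

*Consequently, for analytic mechanisms and $j$ last in $Z$,*
$$i\to j\text{ has a certificate}\iff (i,j)\text{ is clean, }\ u\not\equiv0,\ \text{ and }u\text{ obeys an equation}.$$

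Each part has a short explanation.

- Without an effect, varying the noise changes the pure derivatives freely while fixing the mixed ones. No certificate can survive this.
- With confounding or hidden effect modification, varying the noise changes all derivatives freely. No equation can survive this.
- For a clean pair, varying the noise of $X_j$ perturbs $\log p_Z$ by functions that are constant along curves of slope $u$. So $u$ is a characteristic direction of every equation for $h$. This expresses $u$ algebraically through $h$, and (3) becomes a certificate.

For two variables, nothing about the graph has to be known.

**Corollary 4.** *Let the mechanisms be analytic and the noise generic. For any two observed variables $X,Y$, exactly one of the following holds.*

1. *They are independent.*
2. *Their joint log-density obeys no equation on any open set.*
3. *Exactly one direction, say $X\to Y$, has a certificate.*

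*In case 3, $X$ is an ancestor of $Y$, the potential outcomes $(Y(x))_{x\in\mathbb R}$ are independent of $X$, and they are determined by $C(x,Y(x))=C(X,Y)$.*

Unconfoundedness and preservation of quantiles are normally assumed. Here both follow from a property of the observational distribution.

**Connections to AdaScore.** Montagna et al. (2025) take $X_j=f_j(\text{observed parents})+g_j(\text{hidden parents})+N_j$, with the two groups of parents d-separated. Let $Z$ consist of $j$ and its observed parents. The block of $j$ is then $\{j\}$, and $u=\partial_if_j$ obeys $u_y=0$. So, under our regularity assumptions, their setting is one instance of part (c). Part (b) shows that no other equation in the pair could have removed their need for unconfoundedness.

### 4.3 An algorithm that is not told the class

> **Algorithm 1.** Set $W=V$. While $W$ is nonempty:
> 1. Find $j\in W$ such that, for each other $i\in W$, either $\partial_i\partial_j\log p_W\equiv0$ or $i\to j$ has a certificate in $W$.
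> 2. Output the certified edges into $j$, and remove $j$ from $W$.

**Proposition 5.** *Suppose that all variables are observed, and that the velocity of each edge obeys an equation on an open set where it is nonzero. For generic noise, Algorithm 1 returns $\mathcal G$. Moreover, there is one estimator from i.i.d. samples that, for all these models, equals $\mathcal G$ almost surely for all large sample sizes.*

The equations are unknown and may differ between edges. With hidden variables, certificates found in any marginal remain valid ancestral statements by Theorem 3(a).

## 5. Examples

All mechanisms in this section are analytic, and the noise is generic.

**A blocked back-door path.** Take $U\to W\to X\to Y$ and $U\to Y$, with $U$ hidden and $Y=f(X)+g(U)+N_Y$. Montagna et al. (2025) note that their criterion cannot orient $X\to Y$. In $Z=\{W,X,Y\}$, the block of $Y$ is $\{W,Y\}$ and $\gamma_W$ is free of $x$. So the edge has a certificate, whatever the mechanisms of $W$ and $X$.

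**A hidden mediator.** Let $U=f(X)+N_U$ be hidden and $Y=g(U)+N_Y$. Then $u=g'(f(x)+n)f'(x)$. If $g$ is affine, there is a certificate. This is why Theorem 3(a) gives a path rather than an edge. For every other $g$, the log-density obeys no equation.

**A bow.** Let $X\to Y$ and $X\leftarrow U\to Y$, with $U$ hidden. The two observed nodes share a block, so the log-density obeys no equation, even when all mechanisms are linear.

## 6. Conclusion

For generic noise, the asymmetry behind the classical identifiable models is shared by every mechanism that obeys a differential equation. The asymmetry can be recognized without naming the equation, and hidden variables cannot imitate it.

These results have limits. Genericity cannot be dropped: a Gaussian pair has the certificate $\sigma_2=0$ in both directions. When $Z$ contains descendants of $j$, we prove only necessary conditions. The absence of equations does not exclude identification by other means, such as growth conditions. Finally, Proposition 5 gives no rate or efficient implementation, and we report no experiments.

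## References

- Y. Chen et al. Causal discovery via quantile partial effect. 2026.
- A. Dembo, Y. Peres. A topological criterion for hypothesis testing. *Ann. Statist.*, 1994.
- P. Hoyer, D. Janzing, J. Mooij, J. Peters, B. Schölkopf. Nonlinear causal discovery with additive noise models. *NeurIPS*, 2008.
- A. Immer et al. On the identifiability and estimation of causal location-scale noise models. *ICML*, 2023.
- D. Janzing, B. Steudel. Justifying additive noise model-based causal discovery via algorithmic information theory. *Open Syst. Inf. Dyn.*, 2010.
- E. Kolchin. The notion of dimension in the theory of algebraic differential equations. *Bull. AMS*, 1964.
- C. Li, X. Shen, W. Pan. Nonlinear causal discovery with confounders. *JASA*, 2024.
- Z. Li et al. Hessian rank constraint for learning structure of nonlinear latent variable models. arXiv:2609.24241, 2026.
- T. N. Maeda, S. Shimizu. Causal additive models with unobserved variables. *UAI*, 2021.
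- F. Montagna, N. Noceti, L. Rosasco, K. Zhang, F. Locatello. Causal discovery with score matching on additive models with arbitrary noise. *CLeaR*, 2023.
- F. Montagna, P. M. Faller, P. Blöbaum, E. Kirschbaum, F. Locatello. Score matching through the roof: linear, nonlinear, and latent variables causal discovery. *CLeaR*, 2025. arXiv:2407.18755.
- A. Nasr-Esfahany, M. Alizadeh, D. Shah. Counterfactual identifiability of bijective causal models. *ICML*, 2023.
- Y. Ni. Causal discovery beyond conditional independence. arXiv:2610.23543, 2026.
- A. Ostrowski. Über Dirichletsche Reihen und algebraische Differentialgleichungen. *Math. Z.*, 1920.
- J. Peters, J. Mooij, D. Janzing, B. Schölkopf. Causal discovery with continuous additive noise models. *JMLR*, 2014.
- T. Pham, T. N. Maeda, S. Shimizu. Causal additive models with unobserved causal paths and backdoor paths. *AISTATS*, 2026.
- P. Rolland et al. Score matching enables causal discovery of nonlinear additive noise models. *ICML*, 2022.
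- S. Shimizu, P. Hoyer, A. Hyvärinen, A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *JMLR*, 2006.
- J. Tian, J. Pearl. On the testable implications of causal models with hidden variables. *UAI*, 2002.
- J. Xi, H. Dance, P. Orbanz, B. Bloem-Reddy. Distinguishing cause from effect with causal velocity models. *ICML*, 2025.
- K. Zhang, A. Hyvärinen. On the identifiability of the post-nonlinear causal model. *UAI*, 2009.

## Appendix A. Related works

**Causal discovery with the score.** Hoyer et al. (2008) proved identifiability by deriving a differential equation that generic densities violate. Janzing and Steudel (2010) read such an equation as a dependence between a marginal and a conditional, an idea that certificates extend. Rolland et al. (2022) and Montagna et al. (2023) find sinks from the score in additive noise models. Our passage from pairs to graphs follows Peters et al. (2014).

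The closest general framework is that of Xi et al. (2025), from whom we take the velocity and (3). Their condition for non-identifiability involves both directions and is analyzed class by class. Chen et al. (2026) give Wronskian conditions for velocities in the span of a specified finite basis. Ni (2026) surveys the area.

**Causal discovery with latent variables.** Maeda and Shimizu (2021), Montagna et al. (2025) and Pham et al. (2026) orient edges under additive noise. Li et al. (2024) use Gaussian errors and a growth restriction. Li et al. (2026) use ranks of cross-Hessians to learn latent structure. Our blocks are a functional version of the components of Tian and Pearl (2002). Nasr-Esfahany et al. (2023) identify counterfactuals by assuming a bijective model for the observed variables, which in Corollary 4 is a conclusion.

**Tools.** Lemma B.2 is an elementary case of the dimension theory of Kolchin (1964). Counting derivatives of superpositions goes back to Hilbert and Ostrowski (1920). The estimator uses a standard enumeration of closed hypotheses, as in Dembo and Peres (1994).

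## Appendix B. Useful results

### B.1 Generic noise

**Lemma B.1.** *The positive tuples in $\mathcal S^D$ form a Baire space, in which the zero set of a nonzero polynomial functional $\Pi$ is nowhere dense. This set also has probability zero if $\nu_l=\sum_{q\in\mathbb Q}\xi_{lq}e^{-(\cdot-q)^2}$, where the $\xi_{lq}>0$ are independent and have densities, and the series converge in $\mathcal S$.*

*Proof.* The positive tuples form a $G_\delta$ subset of a Fréchet space. Every dense subspace contains some $b$ at which the top homogeneous part of $\Pi$ is nonzero. Then $\lambda\mapsto\Pi(\nu+\lambda b)$ is a nonzero polynomial for every $\nu$. Taking $b$ compactly supported proves the first claim.

The Gaussian translates span a dense subspace, since a tempered distribution whose convolution with a Gaussian vanishes is zero. Take $b$ in the span of finitely many of them and condition on the other coefficients. Then $\Pi$ is a nonzero polynomial in finitely many variables that have a joint density. ∎

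We repeatedly use the following *transfer principle*. Fix countably many polynomial functionals and a countable field $K\subset\mathbb R$. For generic noise, every polynomial relation over $K$ among their values holds identically on $\mathcal S^D$, including at signed $\nu$. Indeed, there are countably many candidate relations, and we discard the zero sets of those that are not identities.

The derivatives of (2) at a point are polynomial functionals. A relation among derivatives of $\log p_Z$ of positive order becomes a relation among them after multiplication by a power of $p_Z$.

### B.2 Typical points and degrees

Take countably many smooth functions, possibly including real constants. Consider the ring generated over $\mathbb Q$ by them and their derivatives. A point is *typical* if every element of this ring that vanishes there vanishes nearby. The other points lie on the boundaries of countably many closed sets, so they form a meagre set. We always take points typical for all functions and constants in the argument.

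At a typical point, the values of the ring generate a field on which $\partial_x,\partial_y$ are well-defined derivations. We write $\mathbb Q\langle\mathcal A\rangle$ for the subfield generated by a family $\mathcal A$ and all its derivatives, and we extend $\omega_k$ to finite families. Differentiating a minimal polynomial gives:

(∗) If $z$ is algebraic over a subfield $L$, then $\partial z$ is algebraic over $L(\partial L)$, for either derivation $\partial$.

**Lemma B.2.** *At a typical point $v$:*

*(i) If $w$ obeys an equation of order $k_0$ near $v$, then $\deg_vw$ is an integer at most $k_0$, and $w$ obeys an equation with rational coefficients near $v$. Otherwise $\deg_vw=\infty$.*

*(ii) If $\mathcal A,\mathcal B$ are finite and $\mathbb Q\langle\mathcal A,\mathcal B\rangle$ has finite transcendence degree over $\mathbb Q\langle\mathcal B\rangle$, then $\omega_k(\mathcal A)\le\omega_{k+c}(\mathcal B)+c$ for some $c$.*

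*(iii) If $w,\partial w,\partial^2w,\dots$ are algebraically dependent over a differential subfield $L$, they have finite transcendence degree over $L$.*

*Proof.* (i) Let $K$ be generated by the coefficients of the equation. Order pairs $(a,b)$ by $a+b$ and then by $a$. Let $\Lambda$ be the set of pairs for which $w_{ab}$ is algebraic over $K$ and the earlier derivatives. It contains a pair with $a+b\le k_0$, and $\Lambda+\mathbb N^2\subseteq\Lambda$ by (∗).

Let $a_0,b_0$ be the least first and second coordinates occurring in $\Lambda$. The complement of $\Lambda$ is $\{a<a_0\}\cup\{b<b_0\}$ together with a finite set. Replacing $K$ by $\mathbb Q$ changes transcendence degrees by a bounded amount, so $\omega_k=(a_0+b_0)k+O(1)$. The number of derivatives is quadratic in $k$. So a rational relation holds at $v$, and hence near $v$. If there is no equation, the derivatives are algebraically independent and $\omega_k$ is quadratic.

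(ii) Choose a transcendence basis $z$ of the extension. Let $L_k$ consist of the elements algebraic over $z$ and the derivatives of $\mathcal B$ of order at most $k$. Some $L_c$ contains $\mathcal A$ and the first derivatives of $z$. By (∗), both derivations map $L_k$ into $L_{k+1}$ for $k\ge c$. Enlarge $c$ to exceed the length of $z$.

(iii) Some $\partial^mw$ is algebraic over $L(w,\dots,\partial^{m-1}w)$. By (∗), so are all later derivatives. ∎

**Lemma B.3.** *A certificate exists if and only if the $\sigma_m$ are algebraically dependent over $\mathbb Q\langle h\rangle$ at some typical point. It can then be taken with rational coefficients.*

*Proof.* Let $K$ be generated by the coefficients of a certificate, and take a typical point of its open set. By Lemma B.2(iii), the $\sigma_m$ have finite transcendence degree over $K\langle h\rangle$, hence over $\mathbb Q\langle h\rangle$. Conversely, clear denominators in a dependence. The relation and the nonvanishing of one coefficient both persist nearby. ∎

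**Lemma B.4.** *Suppose that $\deg_vh<\infty$ at a typical point. Suppose also that, for each $k$, every rational polynomial $Q$ in $(h_{ab})_{a+b\le k}$ that vanishes there satisfies*
$$\sum_{a+b=k}(-z)^{a+1}\frac{\partial Q}{\partial h_{ab}}=0. \tag{4}$$
*Then $z$ is algebraic over $\mathbb Q\langle h\rangle$.*

*Proof.* Among the nonzero $Q$ that vanish, choose one of least order $k$, and then of least total degree. It involves some $h_{ab}$ with $a+b=k$. By minimality, the corresponding partial derivative does not vanish. So (4) is a nontrivial polynomial equation for $z$. ∎

Finally, (3) gives $\partial_x\sigma_m=-\partial_y^{m+1}(\bar us)-\partial_y^{m+2}\bar u$. By induction,
$$s_{ab}=(-\bar u)^a\sigma_{a+b}+\text{an affine function of }\sigma_0,\dots,\sigma_{a+b-1}, \tag{5}$$
whose coefficients are integer polynomials in derivatives of $\bar u$ of order at most $a+b+1$. The mirror formula holds for $\tilde s$, $\tilde u$ and $\tau_m=\partial_x^m\tilde s$. Since $h=s_x=\tilde s_y$, the degree $\deg_vh$ is finite whenever $\deg_v\bar u$ or $\deg_v\tilde u$ is.

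### B.3 Varying the noise

Fix a countable dense set $\mathcal D\subset\mathbb R^Z$ of points that are typical for $u$, the $\gamma_l$, and all their derivatives in $(v,n)$, evaluated at each $n\in\mathbb Q^H$. This set does not depend on the noise. We apply the transfer principle at each of its points.

For $v\in\mathcal D$, consider the Taylor polynomials of order $k$ of (2), at $v$ and in the variables $(x,y)$. Let $\mathcal J_k(v)$ be the closure of the set of these polynomials as $\nu$ ranges over $\mathcal S^D$.

The closure is unchanged if the $\nu_a$, $a\in H$, range instead over finitely supported signed measures, with arbitrary or with rational atoms. Indeed, the derivatives of the product over $Z$ in (2) are continuous and polynomially bounded in $n$. Riemann sums give one inclusion, and mollification gives the other.

**Lemma B.5.** *Suppose that $u$ does not depend on $n$. For generic noise:*

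*(i) if $u\equiv0$, then $i\to j$ has no certificate;*

*(ii) at typical points with $\deg_vh<\infty$, the value of $u$ is algebraic over $\mathbb Q\langle h\rangle$.*

*Proof.* Fix $v\in\mathcal D$ and work on the $(x,y)$-plane through $v$. Put $t=\gamma_j(\cdot,0)$ and $t_0=t(v)$. Then $(x,t)$ are coordinates on the plane. Every $\gamma_j(\cdot,n)$ is annihilated by $\partial_x+u\partial_y$, so it equals $\Gamma_n(t)$ for a diffeomorphism $\Gamma_n$ of $\mathbb R$.

We claim that $\mathcal J_k(v)$ is stable under multiplication by $w(t)$, for any smooth $w$. It suffices to consider hidden noises with finitely many rational atoms, so that (2) is a finite sum over $n$. If $\Gamma_n(t_0)=\Gamma_{n'}(t_0)$, then $\Gamma_n=\Gamma_{n'}$ near $t_0$, because $v$ is typical. So there is one Schwartz function that equals $\nu_j\cdot(w\circ\Gamma_n^{-1})$ near $\Gamma_n(t_0)$ for every atom $n$. Substituting it for $\nu_j$ multiplies (2) by $w(t)$ near $v$. This proves the claim.

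By the transfer principle, every rational relation among the derivatives of $s$ at $v$ therefore persists when a polynomial in $t$ is added to $\log p_Z$.

(i) Here $t$ depends only on $y$, and $t_y>0$. Such additions fix every $h_{ab}$ and give any finitely many $\sigma_m$ arbitrary values. So no rational certificate holds at $v$. Since $\mathcal D$ is dense, Lemma B.3 gives the claim.

(ii) Let a rational $Q$ of order at most $k$ vanish at a typical point, and hence on an open set $O$ around it. At $v\in\mathcal D\cap O$, add
$$\lambda\,\frac{(t-t_0)^{k+2}}{(k+2)!\;t_y(v)^{k+2}}$$
to $\log p_Z$. Since $t_x=-ut_y$, this adds $\lambda(-u)^{a+1}$ to $h_{ab}$ when $a+b=k$, and it fixes the lower derivatives. Differentiating at $\lambda=0$ gives (4) with $z=u$. By continuity, (4) holds throughout $O$. Now apply Lemma B.4. ∎

**Lemma B.6.** *If $j$ is last and $(i,j)$ is clean, then $u=\bar u$.*

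*Proof.* The integral (2) factorizes over blocks, and only $\gamma_j$ depends on $y$. Let $n'$ be the noises linked to the block of $j$. Let $\kappa$ be the product of their densities and of the factors $\nu_l(\gamma_l)\partial_l\gamma_l$ for the other members of the block. By cleanness, $\kappa$ is free of $x$ and $y$. With $\Phi_j$ the distribution function of $N_j$,
$$C=\int\Phi_j(\gamma_j)\,\kappa\,dn'\Big/\int\kappa\,dn'.$$
Hence $(\partial_x+u\partial_y)C=0$. ∎

## Appendix C. Proofs of theoretical results

### C.1 Proof of Theorem 1

Here $\gamma_l=G_l$, so the pair is clean and $u=\bar u$. Write $p=p_Z$ and
$$A=\int_{-\infty}^xp\,dx',\qquad B=\int_x^\infty p\,dx',\qquad \mu=A+B .$$
Put $A_m=\partial_y^mA$ and $B_m=\partial_y^mB$. Since $\tilde C=A/\mu$,
$$\tilde u\,p=A\mu_y/\mu-A_y,\qquad \mu_y/\mu=s+\tilde u\tilde s+\tilde u_x . \tag{6}$$
The second identity follows by differentiating the first in $x$.

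**Step 1.** *At typical points with $u\ne0$, the numbers $\sigma_m,\tau_m,A_m,B_m$ $(m\ge0)$ are algebraically independent over $\mathbb Q\langle u\rangle$.*

A dependence would persist nearby. So it suffices to treat a point $v\in\mathcal D$ with $u(v)\neq0$, whose coordinates in the plane we call $(x_0,y_0)$. The numbers $A_m,B_m$ are polynomial functionals. By the transfer principle, over the field generated by the $u_{ab}(v)$, it suffices to give the quantities with $m\le k$ arbitrary values using signed $\nu$ with $p(v)>0$.

Keep the noises other than $\nu_i,\nu_j$ positive. On the plane,
$$p=\pi(x)\,\nu_j(G_j)\,\partial_yG_j,$$
and the choice of $\nu_i$ makes $\pi$ any compactly supported smooth function. Prescribe the $\sigma_m$ through a positive germ of $\nu_j$ at $G_j(v)$. Then prescribe the $\tau_m$ through a positive germ of $\pi$ at $x_0$.

Since $\partial_xG_j\ne0$, there are $k+1$ points on each side of $x_0$ at which the values of $G_j(\cdot,y_0)$ differ from one another and from $G_j(v)$. Choose the germs of $\nu_j$ at these values so that, on each side, the order-$k$ Taylor polynomials in $y$ of $\nu_j(G_j)\partial_yG_j$ form a basis. Adding narrow bumps to $\pi$ at these points now changes $(A_m)_{m\le k}$ and $(B_m)_{m\le k}$ arbitrarily, without changing $p$ near $v$.

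**Step 2: the upper bound.** Let $\mathcal A=\{u,s,\tilde s,A,B\}$. Use (5), $\tilde s_y=s_x$ and $A_x=-B_x=p$. They show that the derivatives of $\mathcal A$ of order at most $k$ lie in the field generated by $p$, the derivatives of $u$ of order at most $k+1$, and the $4(k+1)$ quantities above. Thus
$$\omega_k(u)+4(k+1)\le\omega_k(\mathcal A)\le\omega_{k+1}(u)+4(k+1)+1, \tag{7}$$
where the left inequality requires $u\ne0$. By (6), $\tilde u\in\mathbb Q\langle\mathcal A\rangle$. Lemma B.2(ii) gives $\deg_v\tilde u\le\deg_vu+4$ at all typical points.

**Step 3: the lower bound.** Take a typical point with $u\ne0$. We may assume $\deg_v\tilde u<\infty$, so that $\deg_vh<\infty$. By (3) and Step 1, $h\ne0$, and therefore $\tilde u\ne0$.

We first show that the $\tau_m$ are dependent over $\mathbb Q\langle\tilde u\rangle$. Suppose that they are independent. Substitute the mirror of (5) into any rational relation $Q(h_{ab})=0$ of order at most $k$. The result is a polynomial identity in the $\tau_m$. Differentiating it in $\tau_{k+1}$ gives the mirror of (4) with $z=\tilde u$. By Lemma B.4 and (∗), $\tilde u$ and its derivatives are algebraic over $\mathbb Q\langle h\rangle$. The relation
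$$h+\tilde u\tau_1+\tilde u_x\tau_0+\tilde u_{xx}=0$$
then makes $\tau_0,\tau_1$ dependent over $\mathbb Q\langle h\rangle\subseteq\mathbb Q\langle u\rangle(\sigma_0,\sigma_1,\dots)$. This contradicts Step 1.

Now each of the following extensions has finite transcendence degree.

- $\mathbb Q\langle\tilde u\rangle\subseteq\mathbb Q\langle\tilde u,\tilde s\rangle$. This follows from Lemma B.2(iii) and the mirror of (5). The larger field contains $\mathbb Q\langle h\rangle$.
- $\mathbb Q\langle\tilde u,\tilde s\rangle\subseteq L:=\mathbb Q\langle\tilde u,\tilde s,u,s\rangle$. Indeed, $u$ and its derivatives are algebraic over $\mathbb Q\langle h\rangle$ by Lemma B.5(ii), and (3) is then a nontrivial relation between $\sigma_0$ and $\sigma_1$.
- $L\subseteq L(p,\mu,A)$. This field contains $\mathcal A$, and it is closed under both derivations by (6).

Lemma B.2(ii) and (7) give $\deg_v\tilde u\ge\deg_vu+4$.

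Finally, $\{u\neq0\}$ is open and nonempty, and $\deg_vu=0$ at the typical points outside it. Hence $\deg\tilde u=\deg u+4$. ∎

### C.2 Proof of Corollary 2

Let $\mathcal G'$ be the competing graph. We remove common sinks one at a time, so that the remaining set $W$ is closed under taking parents in both graphs. Let $i$ be a sink of $\mathcal G'[W]$.

Suppose that $i$ has a child in $\mathcal G[W]$. Let $j$ be its last child in a topological order, and let $Z$ be the initial segment ending at $j$. Then $Z$ contains the parents of $i$, its children in $W$, and their parents. So
$$p(v_i\mid v_{W\setminus i})=p(v_i\mid v_{Z\setminus i}). \tag{8}$$
Thus $\tilde u$ is the competitor's velocity for $j\to i$, or zero if that edge is absent. Its degree is at most $r$. But Theorem 1 makes it at least $r+1$.

So $i$ is a sink of both graphs. In each of them, its parents are the variables on which $p(v_i\mid v_{W\setminus i})$ depends. Remove $i$ and repeat. ∎

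### C.3 Proof of Theorem 3

**Part (a)** is Lemma B.5(i).

**Part (b).** By Lemma B.2, $h$ has finite degree at some typical point and obeys a rational equation near it. Suppose that $(i,j)$ is not clean. We show that $\mathcal J_k(v)$ contains every polynomial of degree at most $k$, for all $v\in\mathcal D$ and all $k$. By the transfer principle, this contradicts the equation.

Analyticity enters as follows. Take finitely many rational polynomial expressions in $u$, the $\gamma_l$ and their derivatives, none identically zero. Their product is a nonzero analytic function. For some $n^*\in\mathbb Q^H$, its restriction to $n=n^*$ is also nonzero, and so vanishes on no open set. Since $v$ is typical, none of the expressions vanishes at $(v,n^*)$.

Below, $(x,y)$ is centred at $v$. Hidden noises that we do not specify are point masses at the coordinates of $n^*$. Functions $\nu_l$, $l\in Z$, that we do not specify are positive.

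*Case 1: $u$ depends on some $n_a$.* Then so does $\gamma_j$. Choose $n^*$ at which both have nonzero derivative in $n_a$. Give $\nu_a$ unit masses at $k+1$ points near $n_a^*$. The corresponding functions $\gamma_j^0,\dots,\gamma_j^k$ have distinct values at $v$, and the velocities $u_0,\dots,u_k$ at $v$ are distinct. Then
$$p_Z=\sum_{m=0}^kc_m\,\nu_j(\gamma_j^m),$$
with smooth $c_m>0$ that do not depend on $\nu_j$.

The germs of $\nu_j$ at the $k+1$ values can be chosen separately. We therefore obtain all linear combinations of the functions $c_m(\gamma_j^m-\gamma_j^m(v))^d$. Their lowest-order terms are nonzero multiples of $(y-u_mx)^d$. For each $d\le k$, these span the forms of degree $d$, by the Vandermonde determinant. So all Taylor polynomials occur.

*Case 2: $u$ does not depend on $n$.* Put $\Delta=\partial_x+u\partial_y$. Take a shortest chain of links
$$j=l_0,\ a_1,\ l_1,\ \dots,\ a_q,\ l_q$$
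that ends at a node with $\Delta\gamma_{l_q}\not\equiv0$. Here $q\ge1$. By minimality, each $\gamma_{l_e}$ depends on no noise of the chain except its one or two neighbours. Choose $n^*$ such that $\Delta\gamma_{l_q}$, and $\partial\gamma_l/\partial n_a$ for every link of the chain, are nonzero at $(v,n^*)$.

Give each $\nu_{a_e}$ unit masses at $k+1$ points near $n^*_{a_e}$, indexed by $m=0,\dots,k$. Choose the points so that each $\gamma_{l_e}(v,\cdot)$ is injective on the grid of its one or two arguments. This is possible because each coincidence of values is a nontrivial analytic condition on the points.

For $0<e<q$, let $\nu_{l_e}$ equal one near the grid values whose two indices agree, and zero near the other grid values. Only the terms in which all indices agree survive. So, near $v$,
$$p_Z=\sum_{m=0}^kc_m\,\nu_j(\gamma_j^m)\,\nu_{l_q}(\gamma_{l_q}^m),\qquad c_m>0 .$$
Near $\gamma_{l_q}^m(v)$, put $\nu_{l_q}(z)=(z-\gamma_{l_q}^m(v))^m$. Varying $\nu_j$ gives all linear combinations of
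$$c_m\,(\gamma_j^m-\gamma_j^m(v))^d\,(\gamma_{l_q}^m-\gamma_{l_q}^m(v))^m .$$
With $\xi=y-u(v)x$, the lowest-order term is a nonzero multiple of $\xi^d(\alpha_mx+\beta_m\xi)^m$, where $\alpha_m=\Delta\gamma_{l_q}^m(v)\ne0$. For fixed $d+m\le k$, these terms have distinct degrees in $x$, so they form a basis of the forms of that degree. Again all Taylor polynomials occur.

Hence $(i,j)$ is clean. By Lemma B.5(ii), $u$ is algebraic over $\mathbb Q\langle h\rangle$ at a typical point, and the relation persists nearby. By (∗) and Lemma B.2, $u$ obeys an equation there.

**Part (c).** Lemma B.6 gives $u=\bar u$. Take a typical point of the given open set. There $\deg_vu<\infty$, so $\deg_vh<\infty$ by (5). By Lemma B.5(ii) and (∗), the numbers $u,u_y,u_{yy}$ are algebraic over $\mathbb Q\langle h\rangle$. Equation (3) reads
$$u\sigma_1+u_y\sigma_0+u_{yy}+h=0,$$
and $u\neq0$. So $\sigma_0,\sigma_1$ are dependent over $\mathbb Q\langle h\rangle$, and Lemma B.3 gives a certificate.

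**The equivalence.** A certificate is an equation for $\log p_Z$, so (a) and (b) give the forward direction. An equation for an analytic $u$ extends to all of $\mathbb R^Z$, so (c) gives the backward direction. ∎

### C.4 Proof of Corollary 4

Name the variables so that $Y=X_j$ is not an ancestor of $X=X_i$, and put $Z=\{i,j\}$. By Theorem 3(a), $Y\to X$ has no certificate. Cases 1 and 3 each provide an equation, so they exclude case 2.

Suppose that an equation holds. Then $(i,j)$ is clean, $u=\bar u$, and $u$ obeys an equation. If $u\equiv0$, then $C_x\equiv0$, so the variables are independent, and there is no certificate. Otherwise they are dependent and $X\to Y$ has a certificate.

In this last case, $X$ solves $\gamma_i(X,N_H)=N_i$, and $Y(x)$ solves $\gamma_j(x,Y(x),N_H)=N_j$. The two nodes lie in different blocks, so these equations involve disjoint sets of noises. This proves independence. Finally, $Y'(x)=u(x,Y(x))$ and $C_x+uC_y=0$. So $C(x,Y(x))$ is constant in $x$, and $Y(X)=Y$. ∎

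### C.5 Proof of Proposition 5

**The algorithm.** Suppose that $W$ is closed under taking parents. If $j$ is a sink of $\mathcal G[W]$, its parents are certified by Theorem 3(c). Every other node has $h\equiv0$, and has no certificate by Theorem 3(a).

Now let $i$ be a node that is not a sink, and choose $j$ and $Z$ as in (8). By Theorem 3(a), $j\to i$ has no certificate in $W$. By (8),
$$\partial_i\partial_j\log p_W=\partial_i\partial_j\log p(v_j\mid v_{\mathrm{PA}_j}).$$
If this vanished identically, normalization would make the conditional density free of $v_i$, although $F_j$ depends on $v_i$. So step 1 accepts exactly the sinks, and induction shows that the output is $\mathcal G$.

**The estimator.** A *proposal* consists of a DAG, a topological order, and the following claims about the initial segment $Z_j$ ending at each node $j$.

- For each earlier non-parent $i$, it claims $\partial_i\partial_j\log p_{Z_j}\equiv0$.
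- For each parent $i$, it names a rational certificate on a closed rational ball. It also names a positive rational lower bound for the absolute value of one coefficient, after clearing powers of the density.

There are countably many proposals. By the first part and Lemma B.3, some proposal is true, and every true proposal has the graph $\mathcal G$.

After clearing denominators, let $T$ be the sum of the supremum violations of a proposal's claims. The proposal is true exactly when $T=0$. The functional $T$ is locally Lipschitz in the supremum norms of finitely many derivatives of the marginal densities.

Given $M$ samples, put $R=\log M$. Estimate each marginal density by Fourier inversion of its empirical characteristic function $\hat\varphi$ on $|\xi|\le R$. Up to a constant, the uniform error in a derivative of order $k$ is at most
$$R^k\int_{|\xi|\le R}|\hat\varphi-\varphi|\,d\xi+\int_{|\xi|>R}|\xi|^k|\varphi|\,d\xi .$$
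The second term is $o(1/R)$ because $\varphi$ is a Schwartz function. The first integral has fourth moment $O(R^{4D}M^{-2})$. By Markov's inequality and the Borel–Cantelli lemma, it is almost surely below $M^{-1/8}$ for all large $M$. Thus the plug-in value satisfies $\hat T=T+o(1/R)$ almost surely, for each proposal.

Fix an enumeration of the proposals. Among the first $M$, output the graph of the earliest one with $\hat T\le1/R$, or the empty graph if there is none. For all large $M$, the first true proposal passes and the finitely many before it fail. The output is then $\mathcal G$. ∎
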